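# Learning Branching Programs from Conserved Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic problem in algebraic complexity is to recover a program from evaluations of the polynomial it computes. We study algebraic branching programs whose edges carry linearly independent affine forms, with both the graph and the forms unknown. Efficient algorithms were known for complete layered graphs and for series-parallel graphs. We give a randomized polynomial time algorithm for every acyclic graph. It works over large finite fields of any characteristic, and over the rationals with a factoring oracle. The algorithm converts evaluations into conserved flows and realizes the graph from their conservation laws. We also prove that recognition becomes NP-hard over every field once constant edges are allowed, and that equivalence testing for read-once determinants is NP-hard.

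---

Many important polynomials are sums over the paths of a network. An *algebraic branching program* is an acyclic digraph with an affine form on each edge. It computes the sum, over all source-to-sink paths, of the product of the labels. Such programs can simulate formulas and determinants [17], and recovering one from its values is a long-standing problem. A natural first case is that of *full rank* programs, in which the linear parts of the labels are independent. This case is an *equivalence test*: one asks whether an affine change of variables turns the given polynomial into the path polynomial of some graph.

Several equivalence tests are available in the literature. Kayal [2] introduced the Lie algebra method and applied it to the permanent and the determinant. Later work treats the determinant over other fields [5], the trace of a matrix product [6] and the Hamiltonian cycle polynomial [7]. For branching programs, two families of graphs have been handled. Kayal, Nair, Saha and Tavenas [3] reconstruct full rank programs that are layered and contain all edges between consecutive layers. Gupta, Saha and Thankey [4] test equivalence to read-once formulas, which covers series-parallel graphs. Read-once determinants can be learned when there is no change of variables [8]. Equivalence testing is NP-hard for sparse polynomials [9] and for oblivious programs, in which a variable may label a whole layer [10]. To our knowledge, the problem has remained open for full rank programs on arbitrary graphs, and for read-once determinants.

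In this work, we use an idea of Jayadev, Narasimhan and Bhatt [1]. They identify a physical network by computing the linear relations among samples of its edge flows, reducing these to a fundamental cutset (f-cutset) matrix, and realizing a graph. A polynomial has no measured flows, but in the right coordinates its derivatives supply them. Realization determines a graph only up to 2-isomorphism, so exact recovery is proved in [1] only for arborescences. In our setting, every realization gives a correct program.

The contributions are the following: (i) we determine the infinitesimal affine symmetries of every path polynomial, in every characteristic, (ii) we use them to find the edge labels without extending the field, (iii) we obtain a polynomial time reconstruction algorithm for all full rank programs, and (iv) we show that with constant edges, and for read-once determinants, equivalence testing is at least as hard as solving polynomial equations.

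## 1. Path Polynomials and Their Flows

A *network* $G$ is an acyclic digraph without parallel edges, with a source $s$ and a sink $t\ne s$, in which every node lies on an $s$–$t$ path. Parallel edges of a full rank program can be merged by adding their labels. Let $e$ be the number of edges, and let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the sets of in-neighbours and out-neighbours of $v$. The *path polynomial* is

$$P(\mathbf x)=P_G(\mathbf x)=\sum_{s\text{–}t\text{ paths }p}\ \prod_{i\in p}x_i .$$

Let $L_v$ and $R_v$ be the corresponding sums over $s$–$v$ paths and $v$–$t$ paths, with $L_s=R_t=1$. Then

$$\partial_{uv}P=L_uR_v. \tag{1}$$

Define the *flow* on the edge $uv$ to be $\varphi_{uv}=x_{uv}\,\partial_{uv}P$. At each node $v\ne s,t$,

$$\sum_{u\in \mathrm{in}(v)}\varphi_{uv}=L_vR_v=\sum_{w\in \mathrm{out}(v)}\varphi_{vw}. \tag{2}$$

We add a return edge from $t$ to $s$ with flow $\varphi_0=P$, so that flow is conserved at every node. The resulting digraph is denoted $G_c$. Contracting its return edge gives the conservation graph of [1]. Flows on branching programs have also been used to compute tangent spaces in [11].

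Two nodes are *twins* if they have the same in-neighbours and the same out-neighbours. By acyclicity, no path joins distinct twins. For twin classes $A,B$, the set $E(A,B)$ of edges from $A$ to $B$ is empty or complete bipartite. A node is *thin* if it has exactly one incoming and one outgoing edge. For a class $Q$ of thin twins, $E_Q$ denotes the set of edges incident with $Q$.

## 2. Problem Formulation and Approach

A polynomial $f\in\mathbb F[z_1,\dots,z_N]$ has a *full rank program* if

$$f(\mathbf z)=P_G(\Lambda\mathbf z+\mathbf b)$$

for some network $G$, some $\Lambda\in\mathbb F^{e\times N}$ of rank $e$, and some $\mathbf b\in\mathbb F^e$. We are given a black box for $f$ and a bound $d$ on its degree.

**Theorem 1.** *Let $\mathbb F$ be $\mathbb Q$, or a finite field whose size exceeds a fixed polynomial in $N$ and $d$. A randomized algorithm decides, with probability at least $2/3$, whether $f$ has a full rank program over $\mathbb F$, and outputs one if it does. The time is polynomial in $N$, $d$ and the bit length of the coefficients (over a common denominator, for $\mathbb Q$). Over $\mathbb Q$ it uses an integer factoring oracle. The oracle is not needed to reconstruct a network without two thin twins.*

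The approach has two stages: (1) finding coordinates in which each variable is a multiple of one edge label, and (2) realizing the network from the flows in these coordinates. The first stage diagonalizes a symmetry of $f$, a method due to Kayal [2] and used for toric ideals in [12]. The difficulty is that the symmetries depend on the unknown graph, and a random one usually has eigenvalues outside $\mathbb F$.

We use the following standard operations [2]. Derivatives of a black box are obtained by interpolation. The linear relations among $k$ black-box polynomials are obtained, with high probability, from their values at $k$ random points. We write $\mathbb K$ for the algebraic closure of $\mathbb F$.

## 3. Program Reconstruction from Evaluations

In this section we assume that $f$ has a full rank program on $G$. The other case is detected by a final identity test.

### A. Identifying the symmetries

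An *affine field* is a map $D(\mathbf x)=M\mathbf x+\mathbf c$ over $\mathbb K$. We identify it with the operator $\sum_i D(\mathbf x)_i\,\partial_i$ and with the matrix $\begin{pmatrix}M&\mathbf c\\0&0\end{pmatrix}$. Let $\mathfrak a$ be the space of affine fields with $DP\in\mathbb KP$. It contains the *potential fields*

$$\sum_{uv}(p_v-p_u)\,x_{uv}\partial_{uv},\qquad p_v\in\mathbb K.$$

For distinct nodes $a,b$, consider three fields, each defined only under the stated condition:

- $I_{ab}=\sum_{u\in\mathrm{in}(a)}x_{ua}\partial_{ub}$, if $\emptyset\ne\mathrm{in}(a)\subseteq\mathrm{in}(b)$;
- $O_{ab}=\sum_{v\in\mathrm{out}(b)}x_{bv}\partial_{av}$, if $\emptyset\ne\mathrm{out}(b)\subseteq\mathrm{out}(a)$;
- $\partial_{ab}$, if $ab$ is an edge.

By Eq. 1, each of them sends $P$ to $L_aR_b$.

**Theorem 2.** *The space $\mathfrak a$ is spanned by the potential fields and the following generators, in which $a\ne b$:*

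*(a) the difference of two of $I_{ab},O_{ab},\partial_{ab}$, when both are defined;*

*(b) $x_{bw}\partial_{ua}-x_{aw}\partial_{ub}$, where $\mathrm{out}(a)=\mathrm{out}(b)=\{w\}$ and $u\in\mathrm{in}(a)\cap\mathrm{in}(b)$;*

*(c) $x_{ub}\partial_{aw}-x_{ua}\partial_{bw}$, where $\mathrm{in}(a)=\mathrm{in}(b)=\{u\}$ and $w\in\mathrm{out}(a)\cap\mathrm{out}(b)$.*

*Each generator $D$ satisfies $D^2=0$ as a matrix, and $P(\mathbf x+\lambda D(\mathbf x))=P(\mathbf x)$ for all $\lambda$.*

**Proof.** Give $x_{uv}$ the weight $v-u$ in the free abelian group on the nodes. Then $P$ is homogeneous of weight $t-s$, so $\mathfrak a$ is spanned by homogeneous fields. Those of nonzero weight annihilate $P$. The term $x_{u'v'}\partial_{uv}$ has weight $(u+v')-(v+u')$, and $\partial_{uv}$ has weight $u-v$. There are three cases.

*Weight zero.* The field is $\sum c_ix_i\partial_i$, and the sum of the $c_i$ is the same on all $s$–$t$ paths. It therefore has one value $p_v$ on all $s$–$v$ paths. Hence $c_{uv}=p_v-p_u$.

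*Weight $a-b$.* The field is $\sum_u c_ux_{ua}\partial_{ub}+\sum_v d_vx_{bv}\partial_{av}+c\,\partial_{ab}$, where terms involving missing edges have coefficient zero. It annihilates $P$ exactly when

$$\Big(\sum_u c_ux_{ua}L_u\Big)R_b+L_a\Big(\sum_v d_vx_{bv}R_v\Big)+cL_aR_b=0. \tag{3}$$

Suppose there is a path from $b$ to $a$. Then $c=0$. In the variables of edges leaving $b$, the first term has degree at most one, because each $u$ with $c_u\neq0$ precedes $b$. The second term has degree two unless all $d_v$ vanish. So all $d_v$ vanish, and then all $c_u$ vanish.

Suppose there is no such path. Then $L_a$ and $R_b$ have disjoint variables. An $s$–$a$ path ending in $ua$ and a $b$–$t$ path starting with $bv$ give a monomial with coefficient $c_u+d_v+c$ in Eq. 3. Here $c_u$ is omitted if $a=s$, and $d_v$ is omitted if $b=t$. Thus $c_u$ is constant on $\mathrm{in}(a)$, $d_v$ is constant on $\mathrm{out}(b)$, and the three constants sum to zero. This gives (a).

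*No cancellation in $(u+v')-(v+u')$.* A term of this weight is specified by choosing which positive node is $u$ and which negative node is $v$. Changing both choices requires both edges $uv$ and $vu$, which is impossible. So there are at most two terms. A single term cannot annihilate $P$. Two terms differ in one choice, and so are the two terms displayed in (b) or in (c). For (b), annihilation means

$$c\,x_{bw}R_a+c'x_{aw}R_b=0,\qquad c,c'\neq0.$$

Hence $x_{aw}$ divides $R_a$ and $x_{bw}$ divides $R_b$. This forces $\mathrm{out}(a)=\mathrm{out}(b)=\{w\}$ and $c'=-c$. Reversing the edges gives (c).

In a generator, no differentiated variable occurs as a coefficient, so $D^2=0$. Also, no path contains two differentiated edges. This is clear for edges with a common head or tail. The remaining pairs are $ub$ and $av$ in $I_{ab}-O_{ab}$. A path containing both would lead from $b$ to a node of $\mathrm{in}(a)\subseteq\mathrm{in}(b)$, or from $v\in\mathrm{out}(b)$ to $b$. Either gives a cycle. Therefore $P(\mathbf x+\lambda D(\mathbf x))=P+\lambda DP=P$. **Q.E.D.**

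Draw an arc $i\to j$ between two edges of $G$ if the term $x_j\partial_i$ occurs in a generator. The strong components of this auxiliary digraph are called *blocks*.

**Theorem 3.** *The blocks are the sets $E_Q$, for classes $Q$ of at least two thin twins, and the remaining nonempty sets $E(A,B)$. In each generator, either every term has the form $x_j\partial_i$ with $i,j$ in a common block, or no term does.*

**Proof.** Let $\pi(i)$ be the number of $s$–$t$ paths through $i$, and let $\psi(uv)=|\mathrm{out}(u)|+|\mathrm{in}(v)|$.

Consider an arc $ub\to ua$ from $I_{ab}$. Either $O_{ab}$ is defined or $ab$ is an edge, so $a$ has at least as many paths to $t$ as $b$ has. Thus $\pi$ does not decrease, and $\psi$ does not increase. If both stay fixed, then $\mathrm{in}(a)=\mathrm{in}(b)$, so $ab$ is not an edge. Equality of the path counts then gives $\mathrm{out}(a)=\mathrm{out}(b)$, so $a,b$ are twins. The same conclusions hold for $O_{ab}$ by reversal.

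On an arc $ua\to bw$ of type (b), $\pi$ does not decrease, and it stays fixed only if $b$ is thin. Type (c) is symmetric.

Next let $b\in Q$ be thin, with edges $ub$ and $bw$. Since $b$ has one out-neighbour, an arc leaving $bw$ comes from $I_{bb'}-O_{bb'}$ or from type (c). It ends at $b'w$ or $ub'$, and if it preserves $\pi$ then $b'\in Q$. The edge $ub$ is symmetric. So arcs that preserve $\pi$ cannot leave $E_Q$.

On a closed walk, $\pi$ is constant. If the walk uses type (b) or (c), it therefore lies in some $E_Q$. Both nodes $a,b$ of that generator then belong to $Q$, since its nodes $u,w$ are not thin. Otherwise $\psi$ is also constant, and the walk lies in one $E(A,B)$. Conversely, the generators with $a,b$ twins make each listed set strongly connected.

Finally, this description shows that a generator has a term inside a block only if $a,b$ are twins. In that case $ab$ is not an edge, and all its terms lie inside blocks. **Q.E.D.**

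We call the blocks $E_Q$ *quadratic*. An affine field is *regular* if its linear part has $e$ distinct nonzero eigenvalues. A generic potential field is regular in every characteristic, since different edges have different unordered pairs of ends.

Let $T$ be the torus of maps $x_{uv}\mapsto(\tau_v/\tau_u)x_{uv}$. Let $H$ be the group generated by $T$ and the maps $\mathbf x\mapsto\mathbf x+\lambda D(\mathbf x)$, for generators $D$ and $\lambda\in\mathbb K$. Every element of $H$ multiplies $P$ by a nonzero scalar.

**Theorem 4.** *For every regular $D\in\mathfrak a$, some $\eta\in H$ sends the origin to the unique zero of $D$, and its linear part sends the coordinate axes to the eigenlines of the linear part of $D$.*

**Proof.** We use three facts about linear algebraic groups over $\mathbb K$, valid in all characteristics [13, 2.2, 11.8, 11.3]:

- A group generated by closed connected subgroups is closed and connected.
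- A semisimple element of its Lie algebra is tangent to a torus.
- Its maximal tori are conjugate.

By Theorem 2, the Lie algebra of $H$ contains $\mathfrak a$. The characters $\tau_v/\tau_u$ are distinct and nontrivial, so an affine map commuting with $T$ is diagonal. A diagonal map that rescales $P$ has the same product on all $s$–$v$ paths, and hence lies in $T$. So $T$ is a maximal torus of $H$.

The matrix of $D$ has $e+1$ distinct eigenvalues and is semisimple. It is therefore tangent to $\eta T\eta^{-1}$ for some $\eta\in H$. Then $\eta^{-1}D\eta$ is diagonal, as required. **Q.E.D.**

### B. Obtaining the origin and the blocks

The derivatives $\partial_iP$ have distinct weights and are linearly independent. So the linear relations among the $\partial f/\partial z_k$ form exactly $\ker\Lambda$. After factoring out this kernel, we may assume $N=e$.

A *chart* is an invertible affine map $\mathbf x=\mathbf x(\mathbf z)$ over $\mathbb F$ with $f=cP(\mathbf x)$ and $c\neq0$. Charts are used only in the analysis. We compute the space $\mathfrak a_f$ of affine fields with $Df\in\mathbb Ff$ by finding linear relations. Any chart identifies its extension to $\mathbb K$ with $\mathfrak a$.

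Choose a random $D\in\mathfrak a_f$. It is regular with high probability. Let $\mathbf o$ be its zero and $M$ its linear part. As in [3], factor the characteristic polynomial of $M$ into irreducibles $\chi_k$ over $\mathbb F$, and put $U_k=\ker\chi_k(M)$. The *closure* of a subspace is the least subspace containing it that is invariant under all linear parts of $\mathfrak a_f$. Group the $U_k$ by their closures, and take the sum of each group.

**Theorem 5.** *There is a chart in which $\mathbf o$ is the origin and these sums are the coordinate subspaces of the blocks.*

**Proof.** Work in any chart. There is a regular potential field, so every invariant subspace of $\mathbb K^e$ is a coordinate subspace. In particular, it is defined over $\mathbb F$. Two axes have the same closure exactly when they lie in the same block.

Take $\eta$ from Theorem 4, with linear part $\bar\eta$. Linear parts of elements of $H$ preserve every invariant subspace, as this holds for the maps generating $H$. So an axis and its image under $\bar\eta$ have the same closure.

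Now take an eigenline in $U_k\otimes\mathbb K$. Its closure meets $U_k$ in a nonzero $M$-invariant subspace over $\mathbb F$, which must be all of $U_k$. So this eigenline and $U_k$ have the same closure. Over $\mathbb K$, the computed sums are therefore the spaces $V_\beta=\bar\eta(\mathbb K^\beta)$, one for each block $\beta$.

It remains to replace $\eta$ by a map over $\mathbb F$. Order the blocks so that the linear parts of $H$ are block triangular. Taking the block diagonal of the linear part is a homomorphism. By Theorem 3, it sends each map generating $H$ to itself or to the identity. Hence the block diagonal $\eta_0$ of $\bar\eta$ belongs to $H$.

Put $\rho=\eta\eta_0^{-1}\in H$. It sends the origin to $\mathbf o$. Its linear part sends $\mathbf v\in\mathbb K^\beta$ to the unique vector of $V_\beta$ whose $\beta$-component is $\mathbf v$. Since $\mathbf o$ and the $V_\beta$ are defined over $\mathbb F$, so is $\rho$. Composing the chart with $\rho^{-1}$ proves the claim. **Q.E.D.**

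### C. Obtaining the edge variables

We move the origin to $\mathbf o$. We then choose compatible bases inside the blocks, in three steps.

**Quadratic blocks.** Restrict $f$ to a random translate of a block subspace. For a block $E(A,B)$ the restriction is affine, since a path uses at most one of its edges. For a block $E_Q$ between nodes $u$ and $w$, its quadratic part is

$$\kappa\sum_{a\in Q}x_{ua}x_{aw},$$

where $\kappa$ is the value of $cL_uR_w$, which is nonzero with high probability.

We *split* this form, that is, we find coordinates in which it equals $\sum_a y_ay'_a$. This is an instance of quadratic form equivalence. It takes randomized polynomial time over finite fields, and over $\mathbb Q$ with a factoring oracle [16]; see also [4, 6].

The polynomial $P$ depends on this block only through $\sum_a x_{ua}x_{aw}$. So replacing $x_{ua},x_{aw}$ by $y_a/\kappa,y'_a$ gives another chart. From now on, each node of $Q$ counts as a separate class, and each edge of $E_Q$ as a separate block. All blocks then have the form $E(A,B)$.

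**Gradients.** Write the variables of $E(A,B)$ as an $A\times B$ matrix $X_{AB}$. Let $\mathfrak l$ consist of the linear fields in $\mathfrak a_f$ that preserve every block. This space is spanned by homogeneous fields. By the proof of Theorem 2, these are the potential fields and the fields $I_{ab}-O_{ab}$ with $a,b$ in one class. So $\mathfrak l$ consists of the fields

$$X_{AB}\mapsto X_{AB}M_B-M_AX_{AB}, \tag{4}$$

with an arbitrary square matrix $M_A$ for each class $A$. We also write covectors on the block as $A\times B$ matrices. The transposed action on them is $Y\mapsto YM_B^T-M_A^TY$.

Choose a fresh random point. Let $\mathbf l_A=(L_a)_{a\in A}$ and $\mathbf r_A=(R_a)_{a\in A}$, evaluated there. With high probability all their entries are nonzero, and $\mathbf l_A^T\mathbf r_A\ne0$. By Eq. 1, the gradient of $f$ on $E(A,B)$ is a nonzero multiple of $\mathbf l_A\mathbf r_B^T$.

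Let $\mathfrak l_0\subseteq\mathfrak l$ consist of the fields for which each block gradient is an eigenvector. On $E(A,B)$, this says that $\mathbf l_A$ is an eigenvector of $M_A^T$ and $\mathbf r_B$ is an eigenvector of $M_B$. A class with $|A|\ge2$ has both an incoming and an outgoing block. So the conditions on it are exactly

$$M_A^T=\mu_A\oplus N_A\quad\text{on}\quad\mathbb F^A=\mathbb F\,\mathbf l_A\oplus\mathbf r_A^{\perp}, \tag{5}$$

where the scalar $\mu_A$ and the map $N_A$ are arbitrary. For a singleton class, put $\mu_A=M_A$.

**Second derivatives.** For distinct blocks $\beta,\beta'$, let $S_{\beta\beta'}$ be the image of the Hessian block of $f$ at the same point. It is a space of covectors on $\beta$. The *fibres* of $\beta$ are the inclusion-maximal spaces $S_{\beta\beta'}$ of dimension at least two. For a fibre $S$, let $S'$ be the span of its images under those fields of $\mathfrak l_0$ that annihilate the gradient on $\beta$.

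Algorithm 1 collects the steps.

> **Algorithm 1: Obtaining the edge variables**
>
> **Input:** a black box for $f$. **Output:** coordinates $y_1,\dots,y_e$.
>
> 1. Remove the redundant variables. Find the origin and the blocks.
> 2. Split the quadratic blocks.
> 3. Compute $\mathfrak l_0$, and a basis of $S'$ for every fibre $S$. Set $\mathfrak h\leftarrow\mathfrak l_0$.
> 4. For each fibre $S$ in turn: if the action of $\mathfrak h$ on $S'$ is not commutative, keep only the fields that act diagonally in the chosen basis of $S'$.
> 5. Return the coordinates given by an eigenbasis of a random element of $\mathfrak h$.

**Theorem 6.** *With high probability, Algorithm 1 returns coordinates over $\mathbb F$ in which, after renumbering, $f=P(c_1y_1,\dots,c_ey_e)$ with all $c_i\neq0$.*

**Proof.** Let $\beta=E(A,B)$ and $\beta'=E(A',B')$. Write $W_{uv}$ for the sum over $u$–$v$ paths. For $ab\in\beta$ and $a'b'\in\beta'$,

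$$\partial_{a'b'}\partial_{ab}P=L_{a'}W_{b'a}R_b+L_aW_{ba'}R_{b'}.$$

Since $G$ is acyclic and the blocks are complete bipartite, one of the two terms vanishes for all these pairs of edges. So $S_{\beta\beta'}$ lies in $\{\xi\mathbf r_B^T:\xi\in\mathbb F^A\}$ or in $\{\mathbf l_A\zeta^T:\zeta\in\mathbb F^B\}$. If $B'=A$, then $(W_{b'a})$ is the identity matrix, and $S_{\beta\beta'}$ is the whole first space. If $A'=B$, it is the whole second space. The two spaces meet in a line. So the fibres of $\beta$ are the first space when $|A|\ge2$, and the second when $|B|\ge2$.

By Eq. 5, a fibre of the first kind has $S'=\{\xi\mathbf r_B^T:\xi\in\mathbf r_A^\perp\}$, with action $\mu_B-N_A$. A fibre of the second kind has $S'=\{\mathbf l_A\zeta^T:\zeta\in\mathbf l_B^\perp\}$, with action $N_B^T-\mu_A$. Here $\mathbf l_B^\perp$ is identified with the dual of $\mathbf r_B^\perp$.

Consider a class with $|A|\ge3$. At the first fibre governed by $N_A$, the action is not commutative. Step 4 then requires $N_A$ to be diagonal in a basis over $\mathbb F$, and imposes nothing else. At later fibres governed by $N_A$, the action is commutative. For $|A|\le2$ no condition is needed or imposed.

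Hence there are invertible matrices $g_A$ over $\mathbb F$ such that the final $\mathfrak h$ consists of the fields in Eq. 4 with every $g_A^{-1}M_Ag_A$ diagonal. Take $g_A=1$ for singleton classes. The substitution $X_{AB}\mapsto g_A^{-1}X_{AB}g_B$ preserves $P$, because $P$ is a sum of products of these matrices along paths of classes. In the resulting chart, $\mathfrak h$ is the space of potential fields. A random element is regular, and its eigenlines are the axes. Finally, the scalar $c$ can be absorbed into the edges leaving $s$. **Q.E.D.**

### D. Reconstructing the network

We can now evaluate the flows $\varphi_0=f$ and $\varphi_i=y_i\,\partial f/\partial y_i$, although we do not know the ends of any edge. Each evaluation point serves as one steady state in the method of [1].

> **Algorithm 2: Realizing the program from its flows**
>
> **Input:** $f$ in the coordinates $\mathbf y$. **Output:** a labelled network $G'$.
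>
> 1. Evaluate $(\varphi_0,\dots,\varphi_e)$ at $e+1$ random points. Compute the linear relations and reduce them, after permuting columns, to the form $[\mathbf I\ \ \mathbf R]$.
> 2. Realize this as the f-cutset matrix of an undirected graph, ignoring signs [14]. Orient the return edge arbitrarily.
> 3. For each $i$, find a monomial of $f$ containing $y_i$. Its edges form a cycle with the return edge. Orient $i$ along this cycle in the direction of the return edge.
> 4. Delete the return edge, and call its head $s$ and its tail $t$. For each node $v$, choose an $s$–$v$ path $p_v$ and a $v$–$t$ path $q_v$.
> 5. Write $[p]$ for the coefficient of a path $p$ in $f$. Label each edge $ut$ by $[p_u,ut]\,y_{ut}$. For $v\ne t$, label $uv$ by $\dfrac{[p_u,uv,q_v]}{[p_v,q_v]}\,y_{uv}$.

**Theorem 7.** *With high probability, Algorithm 2 returns a full rank program for $f$.*

**Proof.** The flow vector is a sum of indicator vectors of the directed cycles of $G_c$, each multiplied by a different monomial. These indicators span all circulations. Indeed, $G_c$ is strongly connected, so an integer circulation becomes nonnegative after adding directed cycles, and it then decomposes into directed cycles.

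The relations among the flows therefore form the row space of the incidence matrix of $G_c$. As in [1, Theorem 2], $[\mathbf I\ \ \mathbf R]$ is an f-cutset matrix. This holds over every field, since incidence matrices are totally unimodular. So Step 2 finds a graph with the same cycles as $G_c$.

Every edge of $G_c$ lies on a cycle through the return edge, so $G_c$ has no cut node. By Whitney's theorem [15], the realized graph arises from $G_c$ by *twists*. A twist detaches one side of a two-node separation and reattaches it with the two nodes exchanged.

At each twist, also reverse all edges on the twisted side. For any circulation, the net outflows of that side at the two nodes are opposite. Exchanging the nodes and reversing the edges therefore restores both values, and the integer circulations are unchanged. So the realized graph has an orientation with the same directed cycles as $G_c$. We may reverse all edges if necessary to match the choice in Step 2. Step 3 finds this orientation, and $G'$ has the same $s$–$t$ paths as $G$, as edge sets.

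To find a monomial in Step 3, set the other variables to zero one at a time, whenever $\partial f/\partial y_i$ stays nonzero. No path contains another, so $[p]$ is the value of $f$ at the indicator vector of $p$.

Finally, let $c(p)=\prod_{i\in p}c_i$. Step 5 assigns the coefficient $c(p_u)c_{uv}/c(p_v)$, without the denominator when $v=t$. The product along an $s$–$t$ path $p$ telescopes to $c(p)$. **Q.E.D.**

## 4. Illustrative Example

Over $\mathbb Q$, consider

$$f=z_1z_4+z_2z_5+z_1z_3z_5+2z_1z_5.$$

One element of $\mathfrak a_f$ is

$$D=z_1\partial_1+(6z_1+3z_2)\partial_2+(2z_3+2)\partial_3+(6z_4-4z_5)\partial_4+4z_5\partial_5,$$

for which $Df=7f$. Its eigenvalues are $1,3,2,6,4$, and all blocks are single edges. The resulting coordinates are

$$\mathbf y=(z_1,\ z_2+3z_1,\ z_3+1,\ z_4-2z_5,\ z_5).$$

With columns ordered as $\varphi_0,\varphi_1,\varphi_5,\varphi_2,\varphi_3,\varphi_4$, the relations among the flows reduce to

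$$\begin{bmatrix}1&0&0&-1&-1&-1\\0&1&0&0&-1&-1\\0&0&1&-1&-1&0\end{bmatrix}.$$

This is an f-cutset matrix of $K_4$. Deleting the return edge leaves the Wheatstone bridge, with $y_1,\dots,y_5$ on the edges $sa,sb,ab,at,bt$. Indeed, $f=y_1y_4+y_2y_5+y_1y_3y_5$. This two-terminal network is neither layered nor series-parallel.

## 5. Time Complexity

We now complete the proof of Theorem 1. The algorithms use polynomially many evaluations and linear systems, univariate factorization, at most $e$ splittings, and one graph realization. The last takes polynomial time [14]. Splitting is the only step that uses the oracle, and it occurs only when there are two thin twins.

There are polynomially many random choices. Each succeeds unless a nonzero polynomial of degree $\mathrm{poly}(N,d)$ vanishes. For regularity, this polynomial is the determinant of the linear part times the discriminant of its characteristic polynomial. By the Schwartz–Zippel lemma, a sample set of polynomial size gives total error below $1/3$.

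Over $\mathbb Q$, the computation has a constant number of stages, each with polynomial growth in bit length. In particular, Step 4 of Algorithm 1 only selects linear equations from a list computed beforehand. So all numbers have polynomial length.

For an arbitrary input, we reject if a step fails or exceeds its time bound. Otherwise we check that the output has full rank and compare it with $f$ at a random point. This proves Theorem 1.

**Remark 1.** Splitting cannot be avoided. If $f$ is a quadratic form equivalent to $\sum_a y_ay'_a$, the two-edge paths of any full rank program for $f$ split it. Assuming the generalized Riemann hypothesis, factoring square-free integers reduces in randomized polynomial time to this task over $\mathbb Q$, already in four variables [5].

## 6. Constant Edges

We now allow some edges to carry constants, while the other labels remain independent. These programs are the affine orbits of programs in which each variable labels one edge. Valiant's construction [17] uses each label once. It therefore writes the computed polynomial as

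$$f=\det B,\qquad B=B_0+\sum_i\ell_i\,\mathbf p_i\mathbf q_i^T, \tag{6}$$

where the $\ell_i$ are affine forms with independent linear parts. Eq. 6 describes exactly the orbits of read-once determinants [8].

**Theorem 8.** *Over any field $\mathbb F$, a system of quadratic equations can be converted, using polynomially many operations, into an explicit cubic form $f$ with the following properties. If the system is solvable over $\mathbb F$, then $f$ has a program whose nonconstant labels are independent. Otherwise, $f$ has no representation of the form in Eq. 6 over $\mathbb F$, of any size. In particular, both equivalence tests are NP-hard.*

### A. Encoding the equations

We first construct a matrix space $\mathcal M$ that has a basis of rank-one matrices exactly when the system is solvable. Gurvits conjectured that finding such a basis is hard (see [18]), and related reductions are known for tensor rank [19]. We give a direct construction and claim no priority for this step.

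By adding unknowns, we may assume that the system in $a_1,\dots,a_k$ consists of nonconstant linear equations and products $a_ia_j=a_l$ with $i,j,l$ distinct. Consider a matrix $Z$ with rows $\circ,\bullet,1,\dots,k$. Introduce columns and constraints as follows:

- One column $*$, with $Z_{\circ *}=1$ and $Z_{\bullet *}=1$.
- For each equation $\sum c_ia_i=c$, a new column $h$, with $Z_{\bullet h}=1$ and $\sum c_iZ_{ih}=c$.
- For each equation $a_ia_j=a_l$, new columns $g,h$, with $Z_{\bullet h}=1$, $Z_{ih}=Z_{\circ g}$ and $Z_{jg}=Z_{lh}$.

Add three *free* rows and three *free* columns, whose entries are unconstrained.

Suppose $Z=\mathbf a\mathbf b^T$ satisfies the constraints, and scale so that $b_*=1$. Then $a_\circ=a_\bullet=1$, every $b_h=1$, and $b_g=a_i$ in each product. So $a_1,\dots,a_k$ solve the system. Conversely, every solution gives such a matrix.

The constraints lie on pairwise disjoint rectangles. Each rectangle lies in one column, or is a $2\times2$ square in which two opposite entries are equated. Hence some matrix $Z_0$ satisfies all the constraints. Also, the solution space $\mathcal M_0$ of their homogeneous versions is spanned by rank-one matrices. For a square, use its all-ones matrix and two matrix units.

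Put $\mathcal M=\mathcal M_0\oplus\mathbb FZ_0$. This space has a rank-one basis exactly when $\mathcal M\setminus\mathcal M_0$ contains a rank-one matrix. That happens exactly when the system is solvable. Define

$$f(\mathbf u,Z,\mathbf w)=\mathbf u^TZ\mathbf w\qquad\text{on } U\oplus\mathcal M\oplus W,$$

where $U$ and $W$ are the coordinate spaces indexed by the rows and the columns.

### B. Recovering a rank-one basis

**Proof of Theorem 8.** Suppose $\mathcal M$ has a basis $\mathbf a_k\mathbf b_k^T$, with coordinates $z_k$. Then

$$f=\sum_k(\mathbf u^T\mathbf a_k)\,z_k\,(\mathbf b_k^T\mathbf w).$$

This is a program with five layers of edges, carrying the $u_i$, constants, the $z_k$, constants, and the $w_j$. Each variable is used once.

Conversely, suppose Eq. 6 holds. We find a rank-one basis in three steps.

*Step 1: the ring $\mathcal R=\mathbb K[U\oplus\mathcal M\oplus W]/(f)$ has unique factorization.* Fix a free row $r$ and a free column $c$. The forms $f$, $f|_{u_r=0}$ and $f|_{w_c=0}$ all restrict to $\sum u_iZ_{ij}w_j$ on the other two free rows and columns. That cubic is irreducible, being linear in $Z$ with coprime coefficients. So all three forms are irreducible. Hence $\mathcal R$ is a domain in which $u_r$ and $w_c$ are prime.

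After inverting $u_rw_c$, the equation $f=0$ eliminates $Z_{rc}$ and leaves a localization of a polynomial ring. Nagata's criterion [20] now applies: a Noetherian domain has unique factorization if its localization at a set generated by prime elements does.

*Step 2: the directions fall into three groups.* Complete the $\ell_i$ to a coordinate system by adding terms with $\mathbf p_i=0$. Let $\mathbf v_i$ be the dual basis, and let $\partial_i$ denote the derivative along $\mathbf v_i$. The derivative of $f$ along $(\xi,Y,\zeta)$ is

$$\xi^TZ\mathbf w+\mathbf u^TY\mathbf w+\mathbf u^TZ\zeta.$$

If some $\xi_j\ne0$, this restricts to $\xi_j\sum_hZ_{jh}w_h$, summed over the three free columns, which is irreducible. The case $\zeta\ne0$ is symmetric. Therefore $\partial_if\ne0$ for all $i$. Moreover, $\partial_if$ factors into linear forms over $\mathbb K$ only if $\mathbf v_i=(0,Y,0)$ with $Y$ of rank one.

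Put $g_{ij}=\mathbf q_i^T\operatorname{adj}(B)\,\mathbf p_j$. The matrix determinant lemma shows that $f$ is multilinear in the $\ell_i$, and that

$$\partial_if=g_{ii},\qquad f\,\partial_i\partial_jf=g_{ii}g_{jj}-g_{ij}g_{ji}. \tag{7}$$

Over $\mathcal R$ we have $\det B=0$, so the matrix $(g_{ij})$ has rank one. By unique factorization, $g_{ij}=\alpha_i\beta_j$ in $\mathcal R$ for some $\alpha_i,\beta_j\in\mathcal R$. Each $g_{ii}$ is a nonzero quadratic form and $\mathcal R$ is a graded domain. So $\alpha_i$ and $\beta_i$ are represented by forms whose degrees sum to two. Since $f$ is cubic, $g_{ii}=\alpha_i\beta_i$ also holds as polynomials.

For $m=0,1,2$, let $V_m$ be the span of the $\mathbf v_i$ with $\deg\alpha_i=m$. Then $V_1$ is spanned by rank-one matrices of $\mathcal M$, defined over $\mathbb F$.

Suppose $\deg\alpha_i=\deg\alpha_j$. Then $g_{ij}$ is the nonzero quadratic form $\alpha_i\beta_j$ plus a multiple of $f$. Its degree is at least two, with equality only if that multiple is zero. The same holds for $g_{ji}$. By Eq. 7, their product has degree at most four. So both multiples vanish, and Eq. 7 gives $\partial_i\partial_jf=0$. Together with multilinearity, this shows that $f$ is affine along $V_0$ and along $V_2$.

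*Step 3: counting dimensions.* For a vector $(\xi,Y,\zeta)$ in $V_0$ or $V_2$, the second-order term of $f$ in that direction vanishes. This means

$$\xi^TY=0,\qquad Y\zeta=0,\qquad \xi^TZ\zeta=0\ \text{ for all }Z\in\mathcal M. \tag{8}$$

Since $V_1\subseteq\mathcal M$, the sum $V_0+V_2$ projects onto $U\oplus W$. One of these two spaces, say $V'$, therefore has a vector with $\xi_r\ne0$. Row $r$ is free, so Eq. 8 shows that every vector of $V'$ has $\xi_r=0$ or $\zeta=0$. A vector space is not a union of two proper subspaces. Hence $\zeta=0$ throughout $V'$.

The other space $V''$ must then project onto $W$. The same argument with column $c$ gives $\xi=0$ throughout $V''$. So $V'$ projects onto $U$.

If $(0,Y',0)\in V'$, add it to any $(\xi,Y,0)\in V'$ and apply Eq. 8. This gives $\xi^TY'=0$ for all $\xi$, so $Y'=0$. Thus $\dim V'=\dim U$, and similarly $\dim V''=\dim W$. It follows that $V_1=\mathcal M$. So $\mathcal M$ has a rank-one basis, and the system is solvable.

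Quadratic systems with coefficients $0,\pm1$ encode satisfiability over every field, which gives NP-hardness. **Q.E.D.**

## 7. Results and Discussions

The structural results also determine how much of the graph is visible in the polynomial.

**Corollary 1.** *Suppose full rank programs on $G$ and $G'$ compute the same polynomial over any field. Then a bijection between their edges preserves the $s$–$t$ paths. If $G_c$ is 3-connected, then $G'$ is isomorphic to $G$ or to its reversal.*

**Proof.** After removing redundant variables, $P_{G'}=P_G\circ\gamma$ for an invertible affine map $\gamma$. This map carries a regular potential field of $G'$ to a regular element of $\mathfrak a$. With $\eta$ from Theorem 4, the map $\eta^{-1}\gamma$ fixes the origin and permutes the axes. It therefore matches the monomials of the two path polynomials. The last assertion follows from Whitney's theorem, since the orientation is determined by that of the return edge. **Q.E.D.**

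Theorem 1 removes the restriction on the graph from [3], and it places no condition on the characteristic. It also contains the case of [4] in which the gates of the formula add no constants. It does not contain the whole of [4], since such constants correspond to constant edges. Theorem 8 shows that this part of [4] cannot be extended to arbitrary graphs over finite fields unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, the learning algorithm of [8] cannot be extended to an unknown change of variables, even for cubic forms.

## 8. Conclusions

The derivatives of a path polynomial give conserved flows on its network. We showed that the coordinates exposing these flows can be found over the ground field, and that their conservation laws then yield a program. This settles equivalence testing for full rank programs on arbitrary acyclic graphs, over large finite fields and over the rationals with a factoring oracle. With constant edges, and for read-once determinants, the problem is NP-hard. Derandomization and reconstruction over very small fields are not addressed here.
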